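# A Clipped MMS Iteration Method and the Optimal Dimension-Free Convergence Factor for Horizontal LCP with an $H_+$-Matrix Majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence condition of Li and Wu (*Mathematics*, 11 (2023) 1842) for the modulus-based matrix splitting (MMS) method implies two properties of a horizontal linear complementarity problem. The two matrices have compatible signs, and the entrywise majorant of their Jacobi matrices has spectral radius $\rho<1$. Under these properties, the factor of the MMS method can be arbitrarily close to 1, whatever the splittings and the parameter. We show that confining each correction to a shrinking box gives any factor in $(\rho/2,1/2]$, in every dimension. A step needs one residual evaluation and one box-constrained linear complementarity problem with a fixed matrix. The method applies to every nonlinear map whose slopes lie in a known interval matrix with a convergent majorant. When this majorant is irreducible, we determine exactly the best factor that a deterministic method using residual evaluations can guarantee over all higher-dimensional lifts of the interval matrix. The clipped method attains it.

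**Keywords:** horizontal linear complementarity problem; $H_+$-matrix; MMS iteration method; bisection; optimal convergence factor

**MSC:** 65F10; 65H10; 65Y20; 90C33

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$Az=Bw+q,\qquad z\ge0,\quad w\ge 0,\quad z^Tw=0. \tag{1}$$

It contains the linear complementarity problem (LCP) [1]. Bai's MMS method [2] was carried over to (1) by Mezzadri and Galligani [3]. Its convergence conditions were then refined by Zheng and Vong [4] and by Li and Wu [5]. A recent review [6] still lists the choice of parameters and splittings among the open challenges.

**The MMS method [3].** Take splittings $A=M_A-N_A$, $B=M_B-N_B$ and a positive diagonal matrix $\Omega$. Write $x_\pm=\max\{\pm x,0\}$. With the scaling constant set to 2, the iterates are $z^{(k)}=x^{(k)}_+$ and $w^{(k)}=\Omega x^{(k)}_-$, where

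$$M\,(x^{(k+1)}-x^{(k)})=q-Az^{(k)}+Bw^{(k)},\qquad M=\tfrac12(M_A+M_B\Omega). \tag{2}$$

Throughout, inequalities, moduli and maxima are entrywise, $e=(1,\dots,1)^T$, and $\|x\|_d=\max_i|x_i|/d_i$ for $d>0$. The diagonal part of $A$ is $D_A$, and $\langle A\rangle=|D_A|-|A-D_A|$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting is an $H$-splitting if $\langle M_A\rangle-|N_A|$ is a nonsingular $M$-matrix, and is $H$-compatible if this matrix equals $\langle A\rangle$.

**Theorem 1** ([5]). *Let $A$, $B$ and $M_A+M_B\Omega$ be $H_+$-matrices, with an $H$-splitting of $A$ and an $H$-compatible splitting of $B$. Suppose that $|b_{ij}|\omega_{jj}\le|a_{ij}|$ and $a_{ij}b_{ij}\ge0$ for $i\ne j$. Then (2) converges in either of two cases:*

*(a) $\Omega\ge D_AD_B^{-1}$;*

*(b) for a positive diagonal $D$ making $\langle M_A+M_B\Omega\rangle D$ strictly diagonally dominant,*

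$$D_B^{-1}\Big(D_A-\tfrac12D^{-1}(\langle A\rangle+\langle M_A\rangle-|N_A|)D\Big)e<\Omega e<D_AD_B^{-1}e. \tag{3}$$

Theorem 1 leaves open how fast an iteration can be under such entrywise hypotheses. We answer this for methods that know entrywise bounds and otherwise see the problem only through its residual.

- Clipping the correction in (2) turns the iteration into a bisection. Under the hypotheses of Theorem 1, one residual evaluation halves **every side** of a box containing the solution, regardless of dimension and conditioning (Theorem 2 and Corollary 1). The argument needs no smoothness, convexity or separability.
- The resulting factor is exactly optimal among deterministic methods when the dimension is unrestricted (Theorem 3). If the sign hypothesis is dropped, no such method improves on the Jacobi iteration in the worst case (Corollary 2).
- A clipped step is a box-constrained LCP. Under strict weighted dominance, it can be replaced by logarithmically many linear systems, with a small loss in the factor (Theorem 4).

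The closest earlier idea is the interval Newton method, which shrinks a box using one function value and an interval matrix of slopes [7,8]. The classical factor for maps with an entrywise Lipschitz matrix is the spectral radius of that matrix [9]. Optimal methods of bisection type are known for scalar contractions [10], whereas simple iteration is essentially optimal for Euclidean contractions in high dimension [11]. Our lower bound adapts the resisting-oracle technique of [11]. General maximum-norm contractions can be solved with a number of evaluations polynomial in the dimension and the number of digits [12]. Halving a box around a simpler subproblem also underlies the scaling method of [13] for separable convex optimization. For explicit symmetric LCPs, there are a nearly linear time algorithm for graph Laplacians [14] and an interior point method with $\tilde O(n^{1/3})$ iterations for $M$-matrices [15]. To our knowledge, the factor in Theorem 2 and its optimality are new.

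## 2. An Optimal Convergence Factor

No tuning of (2) keeps its factor away from 1. To see this, take

$$A=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix},\qquad B=I,\qquad 0<\gamma<1,$$

a pair covered by Theorem 1(a). Let $\Omega$ and the nonsingular matrix $M$ be arbitrary. By choosing $q$, we can place the fixed point of (2) inside any orthant. Near it, the iteration matrix is $I-M^{-1}C$, where each column of $C$ comes from $A$ or from $\Omega$. The four matrices $C$ have determinants

$$1-\gamma^2,\qquad \omega_{11},\qquad \omega_{22},\qquad \omega_{11}\omega_{22}.$$

If all four iteration matrices have spectral radius at most $\nu<1$, then $(1-\nu)^2\le|\det M^{-1}C|\le(1+\nu)^2$. Dividing the product of the outer two determinants by that of the inner two gives

$$1-\gamma^2\ge\Big(\frac{1-\nu}{1+\nu}\Big)^4,\qquad\text{so}\qquad \nu\ge1-2(1-\gamma^2)^{1/4}.$$

Thus $\nu\to1$ as $\gamma\to1$, and the form of the step has to change.

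### 2.1. The clipped method

Let $A$ and $B$ have positive diagonals, and put $J_A=I-AD_A^{-1}$ and $J_B=I-BD_B^{-1}$. With $z=D_A^{-1}x_+$ and $w=D_B^{-1}x_-$, problem (1) becomes

$$x=F(x),\qquad F(x)=q+J_Ax_+-J_Bx_-. \tag{4}$$

Here $F(x)-x=q-Az+Bw$ is the residual in (2).

Let $\mathbf S$ be an interval matrix with entries $\mathbf s_{ij}=[\alpha_{ij},\beta_{ij}]$. A map $F:\mathbb R^n\to\mathbb R^n$ *has slopes in* $\mathbf S$ if for all $x,y$ there is $S\in\mathbf S$ with

$$F(x)-F(y)=S(x-y).$$

For (4) we can take $S=J_A\Theta+J_B(I-\Theta)$ with a diagonal $0\le\Theta\le I$. Hence (4) has slopes in every interval matrix containing $J_A$ and $J_B$.

Define nonnegative matrices $U$, $L$, $R$ by

$$U_{ij}=\max_{s\in\mathbf s_{ij}}|s|,\qquad L_{ij}=\min_{s\in\mathbf s_{ij}}|s|,\qquad R_{ij}=\tfrac12(\beta_{ij}-\alpha_{ij}).$$

We call $U$ the *majorant*. For $0<\mu<1$, set

$$W(\mu)=\max\{\mu U,\ \mu L+R\}.$$

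Let $K=K(\mu)\in\mathbf S$ be the matrix whose $(i,j)$ entry is the point of $\mathbf s_{ij}$ nearest to

$$\frac{\alpha_{ij}+\beta_{ij}}2+\frac{\mu}{1-\mu}\cdot\frac{|\beta_{ij}|-|\alpha_{ij}|}{2}. \tag{5}$$

Finally, write $\operatorname{clip}(v;b)=\max\{-b,\min\{b,v\}\}$ for $b\ge0$.

**The clipped MMS method.** Choose $\mu\in(0,1)$, $d>0$, $x^{(0)}$ and $\lambda_0>0$. For $k=0,1,\dots$, evaluate $r=F(x^{(k)})-x^{(k)}$, solve

$$\xi=\operatorname{clip}\big(K\xi+r;\ (1-\mu)\lambda_kd\big), \tag{6}$$

and set $x^{(k+1)}=x^{(k)}+\xi$ and $\lambda_{k+1}=\mu\lambda_k$.

Equation (6) is a box-constrained LCP with the fixed matrix $I-K$. Without clipping it reads $(I-K)\xi=r$. For the HLCP, this is the step (2) with $\Omega=D_AD_B^{-1}$ and $M=(I-K)D_A$, in rescaled variables.

**Lemma 1.** *Every $S\in\mathbf S$ satisfies $\mu|S|+(1-\mu)|S-K|\le W(\mu)$.*

**Proof.** Fix an entry and drop its indices. The left side is convex in $S$, so it suffices to consider $S=\alpha$ and $S=\beta$.

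If the number (5) lies in $[\alpha,\beta]$, both endpoints give

$$\mu\,\frac{|\alpha|+|\beta|}2+(1-\mu)R=\mu L+R,$$

because $(|\alpha|+|\beta|)/2=L+R$.

If (5) exceeds $\beta$, then $K=\beta$ and $(1-\mu)(\beta-\alpha)<\mu(|\beta|-|\alpha|)$. Both endpoints then give at most $\mu|\beta|\le\mu U$. The case in which (5) is below $\alpha$ is symmetric. □

**Theorem 2.** *Let $F$ have slopes in $\mathbf S$, with $\rho(U)<1$. Then $F$ has a unique fixed point $x^*$, and (6) has a unique solution. If*

$$W(\mu)d\le\mu d \tag{7}$$

*and $\|x^{(0)}-x^*\|_d\le\lambda_0$, then*

$$\|x^{(k)}-x^*\|_d\le\mu^k\lambda_0\qquad\text{for all }k\ge0 .$$

**Proof.** We have $|F(x)-F(y)|\le U|x-y|$ and $|K|\le U$. Since $\rho(U)<1$, both $F$ and the right side of (6) are contractions in a weighted maximum norm. This proves the first assertion.

Put $y=x^*-x^{(k)}$ and $\lambda=\lambda_k$, and assume $|y|\le\lambda d$. For some $S\in\mathbf S$,

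$$y=F(x^*)-F(x^{(k)})+r=Sy+r .$$

We must show that $v=(|y-\xi|-\mu\lambda d)_+$ vanishes.

Suppose that $y_i-\xi_i>\mu\lambda d_i$. Then $\xi_i<(1-\mu)\lambda d_i$, so (6) gives $\xi_i\ge(K\xi+r)_i$. Therefore

$$0<y_i-\xi_i\le(Sy-K\xi)_i .$$

If instead $y_i-\xi_i<-\mu\lambda d_i$, the reverse inequalities hold. Thus, whenever $v_i>0$,

$$\begin{aligned}|y_i-\xi_i|&\le\big|S(y-\xi)+(S-K)\xi\big|_i\\&\le\big(|S|(v+\mu\lambda d)+(1-\mu)\lambda|S-K|d\big)_i\\&\le(Uv)_i+\lambda\,(W(\mu)d)_i\\&\le(Uv)_i+\mu\lambda d_i ,\end{aligned}$$

by Lemma 1 and (7). It follows that $0\le v\le Uv$ in all components. Since $\rho(U)<1$, we get $v=0$, and induction on $k$ finishes the proof. □

The initial radius is computable, because $|x^{(0)}-x^*|\le(I-U)^{-1}|F(x^{(0)})-x^{(0)}|$.

Call $\mathbf S$ *sign-definite* if none of its entries contains both a positive and a negative number.

**Corollary 1.** *Let $\mathbf S$ be sign-definite, and let $Ud\le\gamma d$ with $d>0$ and $0<\gamma<1$. Then (7) holds for every $\mu\in[\gamma/2,1/2]$.*

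*In particular, suppose that $A$ and $B$ have positive diagonals, that $a_{ij}b_{ij}\ge0$, and that*

$$\rho:=\rho\big(\max\{|J_A|,|J_B|\}\big)<1. \tag{8}$$

*Then, for suitable $d$, the clipped method solves (1) with any factor $\mu\in(\rho/2,1/2]$. It also admits $\mu=\rho/2$ if the matrix in (8) is irreducible and nonzero. Every pair covered by Theorem 1 satisfies the sign condition and (8).*

**Proof.** Sign-definiteness gives $U=L+2R$. Hence $W(\mu)\le U/2$ for $\mu\le1/2$, which proves the first assertion.

For (1), let $\mathbf S$ be the smallest interval matrix containing $J_A$ and $J_B$. It is sign-definite, and $U$ is the matrix in (8). For $\gamma\in(\rho,1)$ take $d=(\gamma I-U)^{-1}e$. In the irreducible case take $\gamma=\rho$ and the Perron vector.

In case (a) of Theorem 1 we have $|J_B|\le|J_A|$, so (8) holds because $A$ is an $H_+$-matrix. In case (b), $U\le(D_A-\langle A\rangle)(D_B\Omega)^{-1}$. Since $\langle M_A\rangle-|N_A|\le\langle A\rangle$, inequality (3) gives

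$$(D_A-\langle A\rangle)De<D_B\Omega De .$$

Thus $Ud<d$ for $d=D_B\Omega De$, and (8) holds again. □

For $\mu=1/2$ no spectral information is needed. Each entry of $K$ is then the corresponding entry of $J_A$ or $J_B$, whichever has the larger modulus. Following the scaling device in [5], one may take $d=(I-U)^{-1}e$, together with $\lambda_0=\|F(x^{(0)})-x^{(0)}\|_\infty$.

### 2.2. A matching lower bound

Conditions such as (3) and (7) involve only weighted row sums. They are unchanged when each unknown is replaced by many copies and each coupling is spread over those copies. We now make this precise.

Let $c_{ij}$ be the point of $\mathbf s_{ij}$ nearest to zero. A *lift* of $\mathbf S$ is a block interval matrix with blocks

$$c_{ij}X_{ij}+(\mathbf s_{ij}-c_{ij})Y_{ij},\qquad 1\le i,j\le n,$$

where all $X_{ij},Y_{ij}$ are row-stochastic matrices of a common order. If $0\in\mathbf s_{ij}$, the block is simply $\mathbf s_{ij}Y_{ij}$. The matrices $U$ and $W(\mu)$ of the lift have blocks

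$$L_{ij}X_{ij}+(U_{ij}-L_{ij})Y_{ij}\quad\text{and}\quad\mu L_{ij}X_{ij}+\max\{\mu(U_{ij}-L_{ij}),R_{ij}\}Y_{ij},$$

whose row sums are $U_{ij}$ and $W(\mu)_{ij}$. Therefore the hypotheses $\rho(U)<1$ and (7) pass to every lift, with the same $\mu$ and the weight $\tilde d=d\otimes e$.

Suppose that $U$ is irreducible, $\rho(U)<1$ and $R\ne0$. Then there are $\mu\in(0,1)$ and $d>0$ with

$$W(\mu)d=\mu d. \tag{9}$$

Indeed, $\rho(W(\mu)/\mu)$ is continuous in $\mu$. It tends to $\rho(U)$ as $\mu\to1$, since $L+R\le U$. It tends to infinity as $\mu\to0$, by irreducibility. At a point where it equals 1, take the Perron vector. In the excluded case $R=0$, the map is affine with a known matrix, and one evaluation determines $x^*$.

**Theorem 3.** *Let $\rho(U)<1$ and let (9) hold with $0<\mu<1$ and $d>0$. For all integers $T,p\ge1$ and every $\delta\in(0,1)$, there is a lift $\tilde{\mathbf S}$ with the following property.*

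*Consider any deterministic method that knows $\tilde{\mathbf S}$ and $\tilde d$, evaluates the map at $p$ points in each of $T$ adaptive rounds, and returns a vector $\hat x$. There is an affine map with slopes in $\tilde{\mathbf S}$ whose fixed point satisfies*

$$\|x^*\|_{\tilde d}\le1\qquad\text{and}\qquad\|\hat x-x^*\|_{\tilde d}\ge(1-\delta)\mu^T .$$

The clipped method, started at 0 with $\lambda_0=1$, has error at most $\mu^T$ on every lift, with $p=1$. Thus $\mu^T$ is the exact minimax error over all lifts.

**Proof.** Call $(i,j)$ *active* if $\mu L_{ij}+R_{ij}>\mu U_{ij}$. For active pairs put

$$E_{ij}=c_{ij},\qquad \hat R_{ij}=R_{ij},\qquad C_{ij}=\tfrac12(\alpha_{ij}+\beta_{ij})-c_{ij}.$$

For the other pairs, let $E_{ij}$ be an endpoint of $\mathbf s_{ij}$ of largest modulus, and put $\hat R_{ij}=C_{ij}=0$. Then $W(\mu)=\mu|E|+\hat R$, and (9) becomes

$$\hat Rd=\mu(I-|E|)d. \tag{10}$$

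*The lift.* Choose $m>npT$ with $(1-npT/m)^T\ge1-\delta$. Index the copies by

$$\{0,\dots,T\}\times\{1,\dots,m\}\times\{\pm1\},$$

and call the first coordinate the *layer*. Let $\Pi$ be the permutation matrix that flips the last coordinate. Call $u$ *odd* if $\Pi u=-u$. Let $Y$ have the entry $1/(2m)$ wherever the row is in layer $l+1$ and the column is in layer $l$, modulo $T+1$, and zeros elsewhere.

Set $X_{ij}=I$ if $E_{ij}\ge0$, and $X_{ij}=\Pi$ otherwise. Set $Y_{ij}=Y$ for active pairs, and $Y_{ij}=X_{ij}$ otherwise. This defines $\tilde{\mathbf S}$.

*A family of maps.* For $0\le l\le T$, let $u_l$ be an odd vector supported on layer $l$, with $\|u_l\|_\infty\le1$. Put

$$Z=\frac1{2m}\sum_{l=0}^{T-1}u_{l+1}u_l^T .$$

Since $|Z|\le Y$, the matrix $S$ with blocks $E_{ij}X_{ij}+C_{ij}Y+\hat R_{ij}Z$ belongs to $\tilde{\mathbf S}$. Define

$$G(x)=Sx+f,\qquad f=(I-|E|)d\otimes u_0 .$$

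For odd $u$ we have $Yu=0$ and $E_{ij}X_{ij}u=|E_{ij}|u$. Hence

$$S(d\otimes u)=|E|d\otimes u+\hat Rd\otimes Zu .$$

Also $Zu_T=0$, and $Zu_l=\pi_lu_{l+1}$ for $l<T$, where $\pi_l=\|u_l\|_2^2/(2m)\le1$. By (10), the unique fixed point of $G$ is

$$x^*=\sum_{l=0}^T\mu^l\pi_0\cdots\pi_{l-1}\;d\otimes u_l . \tag{11}$$

The layers are disjoint, so $\|x^*\|_{\tilde d}\le1$.

*Choice of the vectors.* After the points of round $t$ have been submitted, choose $u_{t-1}$ orthogonal to all $n$ blocks of all points submitted so far. This imposes at most $npT$ homogeneous equations on the $m$ free coordinates of $u_{t-1}$. Take a vertex of the polytope that these equations cut out of $[-1,1]^m$. At least $m-npT$ of its coordinates equal $\pm1$, so

$$\pi_{t-1}\ge1-npT/m .$$

With this rule, all of $u_{t-1},\dots,u_{T-1}$ are orthogonal to the blocks submitted in round $t$. The values of $G$ in that round therefore depend only on $u_0,\dots,u_{t-1}$. They can be returned at once, consistently with all later choices.

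No returned value depends on $u_T$, so neither does $\hat x$. Take $u_T$ odd with all entries on layer $T$ equal to $\pm1$. By (11), the fixed points for $u_T$ and $-u_T$ are at distance at least $2(1-\delta)\mu^T$. One of them is at least half that distance from $\hat x$. □

For the HLCP, this measures exactly what the sign hypothesis in Theorem 1 is worth.

**Corollary 2.** *Fix $0<\gamma<1$ and $0\le\sigma\le1$. Consider the problems (1), of all orders, with*

$$D_A=D_B=I,\qquad\|I-A\|_\infty\le\gamma,\qquad b_{ij}=\theta_{ij}a_{ij},\quad-\sigma\le\theta_{ij}\le1\quad(i\ne j).$$

*Suppose that a deterministic method is given $A$ and a point $x^{(0)}$ with $\|x^{(0)}-x^*\|_\infty\le1$, and accesses $B$ and $q$ only through evaluations of (4). The least worst-case maximum-norm error attainable with $T\ge1$ evaluations is exactly*

$$\Big(\frac{(1+\sigma)\gamma}{2}\Big)^T .$$

**Proof.** Let $\mathbf s_{ij}$ be the segment between $-\sigma(J_A)_{ij}$ and $(J_A)_{ij}$. Then $U=|J_A|$, $L=0$ and $R=(1+\sigma)U/2$. For $\mu=(1+\sigma)\gamma/2$ we have $W(\mu)=R$ and $W(\mu)e\le\mu e$. Theorem 2 gives the upper bound.

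For the $2\times2$ matrix $A$ at the start of this section, (9) holds with $d=e$. Every lift of its interval matrix is of the form just described, for a matrix $\tilde A$ with unit diagonal and $\|I-\tilde A\|_\infty=\gamma$. Given $G(x)=Sx+f$ as in Theorem 3, set

$$B=I-S,\qquad q=f-Be,\qquad x^{(0)}=-e .$$

The problem $(\tilde A,B,q)$ belongs to the class, and its map (4) is

$$F(x)=J_{\tilde A}x_++G(e-x_-)-e .$$

Each evaluation of $F$ can thus be answered by one evaluation of $G$. If $y^*$ is the fixed point of $G$, then $y^*-e\le0$ is the fixed point of $F$, and it lies within distance 1 of $x^{(0)}$. Apply Theorem 3 and let $\delta\to0$. □

For $\sigma=0$, these are problems of Theorem 1(a) with $\Omega=I$, and the optimal factor is $\gamma/2$. For $\sigma=1$, only the sign hypothesis has been removed. The optimal factor is then $\gamma$, which the Jacobi iteration $x^{(k+1)}=F(x^{(k)})$ already attains.

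### 2.3. The cost of a step

It is enough to solve (6) to a fixed fraction of the box size. We do this by following an exponential penalty path with Newton's method. The use of a fixed maximum-norm neighborhood for exponential terms is borrowed from matrix scaling [16].

**Theorem 4.** *In addition to the hypotheses of Theorem 2, let $Ud\le\gamma d$ with $0<\gamma<1$. Put $\kappa=1/(1-\gamma)$ and let $0<\eta<1$. Each subproblem (6) can be replaced by $O(\eta^{-1}\log(3\kappa/\eta))$ linear systems with matrices $I-K+V$, where $V$ is positive diagonal. No further evaluations of $F$ are needed. With $\lambda_{k+1}=(\mu+\eta(1-\mu))\lambda_k$, the bound $\|x^{(k)}-x^*\|_d\le\lambda_k$ remains valid.*

**Proof.** After a diagonal scaling, (6) reads $\xi=\operatorname{clip}(K\xi+r;e)$ with $\|K\|_\infty\le\gamma$. By the one-step estimate in Theorem 2, it suffices to find $\xi$ within $\eta$ in the maximum norm. Clipping $r$ to $[-2,2]^n$ does not change $\xi$, so assume $\|r\|_\infty\le2$.

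Write $H=I-K$. If $|u_i|=\|u\|_\infty$, then

$$\operatorname{sign}(u_i)(Hu)_i\ge\|u\|_\infty/\kappa. \tag{12}$$

Consequently, for positive diagonal $V$,

$$|f|\le cVe\quad\Longrightarrow\quad\|(H+V)^{-1}f\|_\infty\le c. \tag{13}$$

*The path.* Let $1/\tau=\lceil4\eta^{-1}\ln(3\kappa/\eta)\rceil$, so that $\tau\le\eta/4$. Define

$$\varphi_b(t)=2\exp(-b/\tau)\sinh(t/\tau).$$

Then $|\partial_b\varphi_b|\le\varphi_b'$ and $|\varphi_b''|\le\varphi_b'/\tau$. The equation

$$Hy+\varphi_b(y)=r$$

has a unique solution $y(b)$, because $y\mapsto(\mathrm{id}+\varphi_b)^{-1}(Ky+r)$ is a contraction. Implicit differentiation and (13) give $\|y'(b)\|_\infty\le1$. By (12), $\varphi_b(\|y(b)\|_\infty)\le2$. Hence

$$\|y(-\tau)\|_\infty\le\tau/2,\qquad\|y(1)\|_\infty\le1+2\tau .$$

*Following the path.* Suppose $\|\tilde y-y(b)\|_\infty\le\tau/2$, and put $V=\operatorname{diag}(\varphi_b'(\tilde y))$. The Newton iterate $y^N$ satisfies

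$$(H+V)(y^N-y(b))=\varphi_b(y(b))-\varphi_b(\tilde y)-V(y(b)-\tilde y).$$

By Taylor's theorem, the modulus of the right side is at most $\frac\tau8\exp(\frac12)Ve\le\frac\tau4Ve$. Thus (13) gives $\|y^N-y(b)\|_\infty\le\tau/4$.

We may therefore commit an error $\tau/8$ in the linear system, increase $b$ by $\tau/8$, and remain within $\tau/2$ of the path. Starting from $\tilde y=0$ at $b=-\tau$, we reach $b=1$ after $8/\tau+8$ systems.

*The endpoint.* Put $y=y(1)$, and suppose $t=\|y-\xi\|_\infty>\eta/2$. By symmetry, assume $t=y_i-\xi_i$. Then $\xi_i<1$, so $(H\xi)_i\ge r_i$. Also $y_i>-1+\eta/2$. By (12),

$$\frac t\kappa\le(H(y-\xi))_i\le-\varphi_1(y_i)\le\exp\Big(-\frac\eta{2\tau}\Big)\le\frac\eta{3\kappa},$$

a contradiction. The computed vector is therefore within $\eta/2+\tau/2\le\eta$ of $\xi$. □

We combine this with the $M$-matrix solver of Ahmadinejad, Jambulapati, Saberi and Sidford [17], in the following form. Let $P\ge0$ be $n\times n$ with $\|P\|_\infty\le1-1/\kappa$. Given $f$ and $\delta\in(0,1/2)$, a randomized algorithm finds, with high probability, a vector $u$ with $\|f-(I-P)u\|_\infty\le\delta\|f\|_\infty$. It uses $O((n+\operatorname{nnz}P)\log^{O(1)}(n\kappa/\delta))$ operations, where $\operatorname{nnz}$ counts nonzero entries.

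**Corollary 3.** *Let $F$ have slopes in a given sign-definite $\mathbf S$. Suppose we are given $d>0$ and $\kappa>1$ with $Ud\le(1-1/\kappa)d$, and $\lambda_0\ge\|x^{(0)}-x^*\|_d$. For $0<\varepsilon<1/2$, a vector $x$ with $\|x-x^*\|_d\le\varepsilon\lambda_0$ can be found with $\lceil\log_{4/3}(1/\varepsilon)\rceil$ evaluations of $F$ and an expected*

$$O\big((n+\operatorname{nnz}U)\log^{O(1)}(n\kappa/\varepsilon)\big)$$

*further real operations, counting an exponential as one operation.*

**Proof.** Use Theorem 4 with $\mu=\eta=1/2$. Dividing a Newton system by $I+V$ gives $(I-K')u=f$, with $\|K'\|_\infty\le1-1/\kappa$. Its solution has $\|u\|_\infty\le\tau$, so $\|f\|_\infty\le2\tau$. Apply the cited solver to the standard doubling

$$P=\begin{pmatrix}K'_+&K'_-\\K'_-&K'_+\end{pmatrix}$$

with right side $(f,-f)$. The exact solution is $(u,-u)$, and $\delta=1/(16\kappa)$ gives an error of at most $\tau/8$. A failed call is detected from its residual and repeated. □

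## 3. Examples

The factors in this section are derived from the theorems above; no machine computation is involved.

**Example 1.** The test problem in [5] has, for $T_m=\operatorname{tridiag}(-1,4,-1)$ of order $m\ge2$,

$$A=\operatorname{blktridiag}(-I,T_m,-I)+aI,\qquad B=I\otimes T_m .$$

For the value $a=4$ used there, the slope intervals are $[\frac18,\frac14]$ for horizontal neighbors and $[0,\frac18]$ for vertical neighbors. With $\mu=\frac13$, the corresponding entries of $W(\mu)$ are $\frac5{48}$ and $\frac3{48}$. Thus (7) holds with $d=e$, and the error bound shrinks by the factor $\frac13$ for every $m$. The entries of $K$ are $\frac7{32}$ and $\frac3{32}$.

For $a=0$ the problem is ill-conditioned, with $U=J_A$ and $\rho=\cos(\pi/(m+1))$. When $x^*>0$, the Jacobi iteration has local factor $\rho=1-\Theta(m^{-2})$. In the Perron-weighted norm, the clipped method has factor $\rho/2<1/2$ on every grid and for every $q$. By Theorem 4, the factor $3/4$ costs $O(\log m)$ linear systems per step.

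**Example 2.** The maps with slopes in $\mathbf S$ are closed under finite componentwise maxima and minima. Indeed, the slope condition says that each $F_i(x)-F_i(y)$ lies in the interval $\sum_j\mathbf s_{ij}(x_j-y_j)$, and both operations preserve this. Corollaries 1 and 3 therefore apply to finite systems

$$x=\min_a\max_b\,(J^{a,b}x+f^{a,b}),$$

provided that the matrices $J^{a,b}$ have compatible signs and $\rho(\max_{a,b}|J^{a,b}|)<1$. These include vertical complementarity problems and discrete Bellman–Isaacs equations with a common convergent majorant. The majorant is required: it is not enough for these corollaries that each $J^{a,b}$ is a contraction.

## 4. Conclusions

Under the hypotheses of Li and Wu, a clipped MMS step at least halves the error bound in all components at once, independently of dimension and conditioning. For general entrywise slope bounds with an irreducible convergent majorant and $R\ne0$, the optimal dimension-free factor is given by

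$$\max\{\mu U,\ \mu L+R\}\,d=\mu d,\qquad d>0 .$$

This optimality concerns residual evaluations by deterministic methods, in exact arithmetic and over all lifts. We have not determined the optimal factor for a single interval matrix of fixed order, and the practical performance of the method remains to be tested.
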